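# Warm-Started Loss Design Memorizes the Validation Set: An Exact Staircase Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel methods such as AutoBalance design a training loss for imbalanced data by following the gradient of a validation objective. They are justified by a dimension count: a few hyperparameters should not overfit a much larger validation set. However, the search continues from the current weights after each update, so the model depends on the whole hyperparameter history. We determine the effect of this memory for hypergradient descent with Gaussian noise and an exactly solved lower level, in the lazy regime with nonlinearity $\varepsilon\to0$. At times $\varepsilon^{-2j}\ll t\ll\varepsilon^{-2j-2}$, the search behaves as a linear model with exactly $N_j$ features fitted to the validation set. Here $N_0$ is the number of hyperparameters, and $N_j$ counts their Lie brackets of nesting depth at most $j$. This number grows doubly exponentially. As a result, two hyperparameters memorize $n_V$ validation labels in time of order $\varepsilon^{-2j}$, with $j\le5+\log_2\log_2n_V$. We verify the required rank condition for sufficiently wide networks of any depth with standard smooth activations.

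## 1 Introduction

Overparameterized models fit their training data perfectly, so training metrics say little about accuracy on minority classes and groups. A successful response is to give each class or group its own margin through a parametric cross-entropy loss [2, 3, 4]. AutoBalance, due to Li, Zhang, Thrampoulidis, Chen and Oymak [1], tunes such a loss automatically. A lower-level problem trains the weights. An upper-level problem moves the loss hyperparameters along the implicit gradient [5] of a validation objective.

This approach needs the validation loss to remain a proxy for the test loss. Theorem 1 of [1], building on [6], shows that $\widetilde O(h)$ validation examples suffice for $h$ hyperparameters and a fixed number of objectives. It assumes that the trained model is a stable function of the hyperparameters. The search phase of AutoBalance, like most gradient-based tuning, is *warm-started*, and its model need not be a function of the current hyperparameters at all. Vicol et al. [7] showed experimentally that warm-started weights can retain much information about the upper-level objective. This raises the question:

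> *How many parameters does a warm-started search over $h$ hyperparameters actually fit to the validation set?*

We answer it exactly for a continuous-time model of the search. No schedule is designed: the hyperparameters only follow their noisy gradient.

**Contributions.**

- **A staircase law** (Theorem 1). The number of fitted parameters jumps through $h=N_0<N_1<N_2<\cdots$ at times $\varepsilon^{-2},\varepsilon^{-4},\dots$, until it reaches the validation size. We identify the limiting law of the weights on each plateau.
- **The exact validation–test gap** (Corollary 1). For squared loss, the gap on plateau $j$ is the label variance times $N_j/n_V$. With $h=20$, the first three values of $N_j$ are $20$, $210$ and $20{,}825$.
- **Memorization by deep networks** (Theorem 2, Corollary 2). The law holds for almost every initialization and almost all inputs, under mild size conditions. On the last step of the staircase, the search fits arbitrary validation labels.

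### 1.1 Problem Setup

**Data and training loss.** The training set $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i=\pm1$, is divided into $h\ge2$ nonempty *cells*. These are the classes or the (class, group) pairs. On cell $a$ we use the parametric cross-entropy with label smoothing $\alpha\in(0,1/2)$:
$$
w_a\Big[(1-\alpha)\log\big(1+e^{l_a-\Delta_ayf}\big)+\alpha\log\big(1+e^{\Delta_ayf-l_a}\big)\Big],\qquad w_a,\Delta_a>0.
$$
It is minimized when $yf$ equals the margin $\gamma_a=(l_a+\log\frac{1-\alpha}{\alpha})/\Delta_a$. We tune the adjustments $l_a$, parameterized by $\gamma\in\mathbb R^h$. Any smooth loss $\phi_a(yf-\gamma_a)$ with $\phi_a'(0)=0$ and $\phi_a''>0$ is also allowed. Define $E\in\mathbb R^{n\times h}$ by $E_{ia}=y_i\mathbf 1\{i\in\text{cell }a\}$. The training loss is minimal when the vector of training outputs equals $E\gamma$.

**Model.** Let $g_\theta(x)$ be smooth in $\theta\in\mathbb R^p$. We use the lazy scaling of [8],
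$$
f_\theta=(g_\theta-g_{\theta_0})/\varepsilon .
$$
Let $J(\theta)$ be the Jacobian of $(g_\theta(x_i))_{i\le n}$. We assume that $J(\theta_0)$ has rank $n$ and work in a fixed small neighborhood of $\theta_0$. The interpolating weights form the manifold
$$
\mathcal N=\{\theta:(f_\theta(x_i))_{i\le n}\in\operatorname{range}E\},
$$
which does not depend on $\varepsilon$. Let $\mathcal T$ be its tangent space at $\theta_0$.

**Validation loss.** Let $f_V(\theta)\in\mathbb R^{n_V}$ be the validation outputs, and let $J_V$ be the Jacobian of $\varepsilon f_V$ at $\theta_0$. The upper-level objective is
$$
L(\theta)=\mathcal R(f_V(\theta)),\qquad \mathcal R(f)=\sum_{i=1}^{n_V}r_i(f_i).
$$
Each $r_i\ge0$ is smooth, has a positive and bounded second derivative, and has a minimizer whose sign is the $i$th validation label. Class-balanced smoothed cross-entropy and squared loss both qualify.

## 2 Methods: The Warm-Started Search and Its Hidden Features

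Define vector fields $X_1,\dots,X_h$ as the columns of $J(\theta)^+E$. They are tangent to $\mathcal N$. Vector fields act on functions by $XL=\nabla L\cdot X$, and $[X,X']=XX'-X'X$.

**Lemma 1.** *Fix $\varepsilon>0$.*

*(i) On $\mathcal N$, implicit differentiation with the pseudo-inverse of the Hessian gives the hypergradient $(\varepsilon X_aL)_{a\le h}$.*

*(ii) Let $\gamma(s)$, $s\in[0,1]$, be piecewise $C^1$. Let $\theta^*$ solve $d\theta^*=\varepsilon\sum_aX_a(\theta^*)\,d\gamma_a$ from a point of $\mathcal N$ with margins $\gamma(0)$. Run gradient flow on the training loss from the same point, with margins $\gamma(t/\Lambda)$ at time $t\le\Lambda$. Then it stays within $O(1/\Lambda)$ of $\theta^*(t/\Lambda)$ as $\Lambda\to\infty$.*

We study the following idealization of the search phase of [1], with step size $\eta$ and noise level $T>0$.

> **Algorithm 1 (warm-started search).** Repeat:
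> 1. Compute the hypergradient $q$ by implicit differentiation.
> 2. Set $\gamma'=\gamma-\eta q+\sqrt{2T\eta}\,\xi$, where $\xi\sim N(0,I_h)$.
> 3. Move the margins slowly and linearly from $\gamma$ to $\gamma'$ while training continues from the current weights.

By Lemma 1, in the slow limit one iteration is the time-one flow of $\varepsilon\sum_a(\gamma'_a-\gamma_a)X_a$. As $\eta\to0$, the standard diffusion approximation [9] gives
$$
d\theta=\varepsilon\sum_{a}X_a(\theta)\circ d\gamma_a,\qquad d\gamma_a=-\varepsilon(X_aL)(\theta)\,dt+\sqrt{2T}\,dW_a, \tag{2.1}
$$
where $\circ$ denotes Stratonovich integration. Our results concern (2.1), stopped if it leaves the neighborhood of $\theta_0$.

**Initialization.** Let $\iota(z)$ be the point of $\mathcal N$ whose displacement from $\theta_0$ projects orthogonally to $z\in\mathcal T$. We start at $\theta(0)=\iota(\varepsilon\zeta)$, where $\zeta$ has any fixed density on $\mathcal T$. For instance, $\zeta$ may be an arbitrarily small random perturbation of $J(\theta_0)^+E\gamma_0$, the linearized warm-up solution for margins $\gamma_0$.

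### 2.1 Counting the Hidden Features

A closed loop of margins need not return the weights to their starting point. To leading order, it moves them along a Lie bracket.

Let $\mathfrak f$ be the free Lie algebra on generators $e_1,\dots,e_h$, viewed inside the noncommutative polynomials. Substituting $X_a$ for $e_a$ turns each $e\in\mathfrak f$ into a vector field $X_e$. Its *feature* is the function $x\mapsto\nabla_\theta g_{\theta_0}(x)\cdot X_e(\theta_0)$. Evaluating features on the validation inputs gives the linear map
$$
H:\mathfrak f\to\mathbb R^{n_V},\qquad He=J_VX_e(\theta_0),
$$
which does not depend on the validation labels. We order brackets by nesting depth:
$$
V_{-1}=\{0\},\qquad V_0=\operatorname{span}(e_1,\dots,e_h),\qquad V_{j+1}=V_j+[V_j,V_j]\quad(j\ge0).
$$
Set $N_j=\dim V_j$. Each $V_j$ is spanned by homogeneous elements of degree at most $2^j$.

**Lemma 2.** *We have $N_1=h+\binom h2$ and $N_2=N_1+\frac{h^3-h}3+\binom{\binom h2}{2}$. For $j\ge4$,*
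$$
2^{2^{j-4}}\le N_j\le h^{2^j}.
$$

## 3 The Staircase Law

Let $\bar\theta$ be a *random checkpoint*: the state of (2.1) at an independent uniform time in $[0,t]$. The data and $T$ stay fixed as $\varepsilon\to0$.

**Theorem 1 (Staircase law).** *Let $j\ge0$.*

*(a) Plateaus. Suppose $H$ is injective on $V_j$, and let $t=t_\varepsilon$ satisfy $\varepsilon^{2j}t\to\infty$ and $\varepsilon^{2j+2}t\to0$. Then, in distribution,*
$$
\frac{\bar\theta-\theta_0}{\varepsilon}\ \longrightarrow\ \zeta+X_Y(\theta_0).
$$
*Here, given $\zeta$, the vector $Y\in V_j$ has density proportional to $\exp(-\mathcal R(J_V\zeta+HY)/T)$.*

*(b) Memorization. Suppose $H$ is injective on $V_{j-1}$ and $HV_j=\mathbb R^{n_V}$. Let $t=\tau\varepsilon^{-2j}$, and let $\pi_T$ be the law on $\mathbb R^{n_V}$ with density proportional to $e^{-\mathcal R/T}$. For every bounded continuous $\psi$,*
$$
\lim_{\tau\to\infty}\limsup_{\varepsilon\to0}\Big|\mathbb E\,\psi(f_V(\bar\theta))-\int\psi\,d\pi_T\Big|=0 .
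$$

**Interpretation:** On plateau $j$, the search samples from the Gibbs posterior of a linear model with $N_j$ features, trained on the validation set. For small $T$, this is empirical risk minimization on the validation set. The usual dimension count describes only plateau $0$.

Depth, rather than bracket length, sets the time scale for the following reason. Suppose that moving the predictor by a constant amount along two features takes a hyperparameter path of length $\ell$. One commutator of these paths moves it by order $\varepsilon$ along their bracket. A constant move along the bracket therefore costs length $O(\ell/\varepsilon)$. Depth $j$ costs length $\varepsilon^{-j}$, and hence diffusive time $\varepsilon^{-2j}$. Appendix C proves that the noisy search equilibrates in this time and that deeper directions remain frozen.

**Corollary 1 (Validation–test gap).** *Let $\mathcal R(f)=|f-y|^2/(2n_V)$. Given the inputs, suppose the validation labels $y$ are independent of each other and of $\zeta$, each with variance $\kappa^2$. Let $y'$ be an independent copy of $y$. In both cases of Theorem 1, the limiting validation outputs $f$ satisfy*
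$$
\mathbb E\,\frac{|f-y'|^2-|f-y|^2}{2n_V}=\kappa^2\,\frac{\min(N_j,n_V)}{n_V}.
$$

**Proof.** Let $P$ be the orthogonal projection onto $HV_j$. The limit is $f=J_V\zeta+P(y-J_V\zeta)+\sqrt{n_VT}\,P\xi$, where $\xi$ is an independent standard Gaussian vector. Expanding the squares, as in [10], shows that the gap is $n_V^{-1}\sum_i\operatorname{Cov}(f_i,y_i)=\kappa^2\operatorname{tr}(P)/n_V$. ∎

**Why is the noise critical?** Suppose $T=0$ and $H$ is injective on $V_0$, with matrix $H_0$. While $|\theta-\theta_0|=O(\varepsilon)$, the hypergradient satisfies $\dot q=-(H_0^\top\nabla^2\mathcal R\,H_0+O(\varepsilon))q$. The loss decreases, so $\nabla^2\mathcal R$ stays uniformly positive and $q$ decays exponentially. The margins travel a bounded distance, and the search fits only $h$ features for all time. Any fixed $T>0$ produces the whole staircase.

**Does retraining remove the effect?** AutoBalance discards the search weights and retrains with the final hyperparameters. This erases the memorized information, but the selection of hyperparameters is still affected. Since $JX_a$ is constant, brackets of degree at least two do not move the margins. The selected margins are thus the first $h$ coefficients of a regression on $N_j$ features, while retraining keeps only $h$ features. These coefficients are subject to omitted-variable bias, even when $n_V\gg N_j$.

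## 4 Guarantees for Deep Networks

Let $g_\theta$ be a fully connected network with biases and a scalar linear output, with all parameters trained. The first hidden layer has width $m$. Any number of hidden layers, of any positive widths, may follow.

**Assumption 1.** The activation $\sigma$ is real analytic on $\mathbb R$ and not affine, and $\sigma'$ has finite limits at $\pm\infty$.

This covers tanh, sigmoid, softplus, GELU and SiLU.

**Theorem 2 (The hidden features are independent).** *Suppose Assumption 1 holds, $d\ge h2^j$, and every cell has at least $2^j$ examples. For all sufficiently large $m$, and Lebesgue-almost every choice of $\theta_0$, training inputs and validation inputs, $J(\theta_0)$ has rank $n$ and*
$$
\operatorname{rank}H|_{V_i}=\min(N_i,n_V)\qquad\text{for all }i\le j.
$$

Let $n_V\ge2$, and let $j_*$ be the first index with $N_{j_*}\ge n_V$. Lemma 2 gives $j_*\le5+\log_2\log_2n_V$, so $2^{j_*}\le32\log_2n_V$.

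**Corollary 2.** *Suppose Assumption 1 holds, $d\ge32h\log_2n_V$, every cell has at least $32\log_2n_V$ examples, and $m$ is sufficiently large. For almost every $\theta_0$ and almost all inputs, the following holds for every labeling of the validation set.*

*Theorem 1(a) applies to each $j<j_*$, and Theorem 1(b) applies to $j_*$. With $t=\tau\varepsilon^{-2j_*}$, the probability that a random checkpoint classifies every validation example correctly tends to one as $\varepsilon\to0$, then $\tau\to\infty$, then $T\to0$.*

The last claim holds because $\pi_T$ concentrates at the minimizer of $\mathcal R$ as $T\to0$. It applies with $h=2$. It also applies when labels are independent of inputs, in which case every classifier has balanced test error $1/2$.

## 5 Related Work

**Loss design and validation.** Margin and logit adjustments for imbalanced data were developed in [2, 3, 4] and tuned by bilevel optimization in [1]. The guarantees of [1, 6] concern a fixed map from hyperparameters to models, so our results do not contradict them. Bao et al. [11] give stability upper bounds that grow with the number of upper-level steps. El Khoury et al. [12] give finite-sample guarantees for bilevel least squares in the kernel regime. Adding noise protects a holdout set for a limited number of queries [13]. In our setting, over longer times, noise is what enables memorization.

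**Bilevel optimization with many minimizers.** The closest work is that of Vicol et al. [7], who identified the memory of warm starts. They analyze quadratic problems and show in dataset distillation experiments that low-dimensional upper-level parameters can transfer much information to the weights. Arbel and Mairal [14] formalize the dependence on the selected lower-level solution. To our knowledge, neither the number of fitted parameters nor the time scales have been determined before.

**Lie brackets in training.** Li, Wang, Lee and Arora [15] relate the implicit bias of gradient flow under time-dependent losses to brackets of gradient fields. Local reachability by reweighting examples is proved in [16], and brackets yield universal interpolation for controlled ODEs in [17]. These works describe what a chosen schedule or control can reach. Theorem 1 describes where a gradient-based search goes, and when. Noise-driven motion along a manifold of minimizers is studied for single-level SGD in [18].

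**Tools.** Our proof uses lifting to free nilpotent groups [19], commutator paths [20], and the path method for functional inequalities on groups [21]. It also uses the forward–backward martingale decomposition [22] and the entropy method for time-averaged laws [23].

## 6 Conclusions and Future Directions

The statistical complexity of a warm-started search depends on its duration as well as on the number of hyperparameters. In the model studied here, it equals $N_j$ on plateau $j$ and reaches the size of the validation set after $O(\log\log n_V)$ jumps. A validation score recorded during the search can therefore be much more optimistic than the dimension count suggests.

**Potential Limitations.** The theorems are asymptotic, with constants that depend on the data and on $T$. They do not show that the finite runs in [1] reach the later plateaus. We assume lazy scaling, losses with finite minimizers, no weight decay, a randomized start, and a lower level that tracks its minimum. The noise is isotropic. General minibatch noise and lower-level lag break the reversibility used in the proof, and their effect remains open. Theorem 1(b) does not describe times beyond its stated scale.

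## A Proof of Lemma 1

Let $F(\theta)$ be the vector of training outputs, with Jacobian $\tilde J=J/\varepsilon$.

(i) On $\mathcal N$, every training example has zero loss derivative. The Hessian is therefore $\tilde J^\top Q\tilde J$ for a positive diagonal matrix $Q$, and the mixed derivative in $\theta$ and $\gamma$ is $-\tilde J^\top QE$. The implicit response is $(\tilde J^\top Q\tilde J)^+\tilde J^\top QE=\varepsilon J^+E$.

(ii) Work in a compact neighborhood of the curve $\theta^*$ on which $J$ has full rank. Let $z=F(\theta)-E\gamma$, and let $\mathcal E$ be the excess training loss. In this neighborhood, $\mathcal E\asymp|z|^2\asymp|\nabla_\theta\mathcal E|^2$ and $|\nabla_\gamma\mathcal E|=O(|z|)$. Hence
$$
\dot{\mathcal E}\le-c\,\mathcal E+C\sqrt{\mathcal E}/\Lambda ,\qquad\mathcal E(0)=0 .
$$
It follows that $|z|$ and $|\dot\theta|$ are $O(1/\Lambda)$. Since $\dot\theta$ lies in the row space of $J$, we have $d\theta=\tilde J^+(E\,d\gamma+dz)$. Integration by parts gives $\int\tilde J^+dz=O(1/\Lambda)$, uniformly on $[0,\Lambda]$. Grönwall's inequality in the variable $t/\Lambda$ gives the claim, and shows that the flow stays in the neighborhood for large $\Lambda$. ∎

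## B Proof of Lemma 2

Let $\mathfrak f_i$ be the degree-$i$ part of $\mathfrak f$. Witt's formula gives $\dim\mathfrak f_2=\binom h2$, $\dim\mathfrak f_3=(h^3-h)/3$ and $\dim\mathfrak f_5=(h^5-h)/5\ge6$.

If $W\subset\mathfrak f_i$ has dimension $k$, the $k^2$ products of its basis elements are linearly independent. Thus $\dim[W,W]=\binom k2$. The exact formulas follow from $V_1=\mathfrak f_1+\mathfrak f_2$ and $V_2=V_1+\mathfrak f_3+[\mathfrak f_2,\mathfrak f_2]$.

The upper bound follows from $N_{j+1}\le N_j+\binom{N_j}2\le N_j^2$. For the lower bound, start with $\mathfrak f_5\subset V_4$ and iterate $W\mapsto[W,W]$. Since $\binom k2\ge k^2/3$ for $k\ge3$, the quantity $k/3\ge2$ is at least squared at each step. ∎

## C Proof of Theorem 1

We lift the search to a nilpotent group, where it is reversible up to a negligible error. Reversibility then bounds the motion of deep coordinates, and entropy dissipation forces equilibrium in the others.

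Set $k=j$ in case (a) and $k=j-1$ in case (b). In both cases $H$ is injective on $V_k$. Write $\tau=t\varepsilon^{2k+2}$, so that $\tau\to0$ in case (a) and $\tau$ is fixed in case (b). For small $\varepsilon$, we have $t\le\varepsilon^{-2j-2}$.

### C.1 Coordinates and paths

Put $M=6j+12$. Let $\mathfrak g$ be the quotient of $\mathfrak f$ by all degrees above $2^M$, let $\mathbb G$ be its simply connected Lie group, and let $D=\dim\mathfrak g$. As a vector space, we identify $\mathfrak g$ with the elements of $\mathfrak f$ of degree at most $2^M$. This defines $X_e$ and $He$ for $e\in\mathfrak g$.

The images of the spaces $V_i$ exhaust $\mathfrak g$. Extend the generators to a basis $e_1,\dots,e_D$ adapted to this flag, with depths $\lambda_1\le\dots\le\lambda_D$. Call $i$ *fast* if $\lambda_i\le k$ and *slow* otherwise. Superscripts $f$ and $s$ denote the two parts of a vector. By subtracting elements of $V_k$, arrange that $He_i\perp HV_k$ for every slow $i$. Then
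$$
|u^f|\le C|Hu|\qquad(u\in\mathfrak g). \tag{C.1}
$$

Near the identity of $\mathbb G$, use the coordinates $v\mapsto\exp(v_De_D)\cdots\exp(v_1e_1)$. Let $Z_i$ be the left-invariant field of $e_i$. Write $X_i=X_{e_i}$, let $\varphi_i$ be its flow, and set
$$
\Theta(v,b)=\varphi_1^{v_1}\circ\cdots\circ\varphi_D^{v_D}(b).
$$

**Lemma 3.** *For $a\le h$, small $v$, and uniformly for $b$ near $\theta_0$,*
$$
Z_av^s=O(|v^f|^{k+1}),\qquad R_a(v,b):=Z_a\Theta(v,b)-X_a(\Theta(v,b))=O(|v|^{M+1}).
$$

**Proof.** Differentiating the product of exponentials gives $\partial_{v_l}=\sum_iB_{il}(v)Z_i$, where
$$
\sum_iB_{il}(v)e_i=e^{-v_1\operatorname{ad}e_1}\cdots e^{-v_{l-1}\operatorname{ad}e_{l-1}}e_l. \tag{C.2}
$$
The elements $e_1,\dots,e_{l-1}$ have depth at most $\lambda_l$. Hence the terms of order $q$ in $v$ have depth at most $\lambda_l+q$. So $B(0)=I$, and $B_{il}$ vanishes at $0$ to order at least $\lambda_i-\lambda_l$. This property is preserved by matrix products and, through the Neumann series, by inversion. In particular,
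$$
Z_av_l=(B^{-1})_{la}=O(|v|^{\lambda_l}). \tag{C.3}
$$

The first claim is trivial if $k=-1$. Otherwise $a$ is fast. By (C.2), the blocks $B_{ff}$ and $B_{sf}$ depend only on $v^f$. From $B^{-1}B=I$,
$$
(B^{-1})_{sf}=-(B^{-1})_{ss}B_{sf}B_{ff}^{-1}.
$$
Column $a$ of $B_{sf}B_{ff}^{-1}$ is a function of $v^f$ that vanishes to order at least $k+1$. This proves the first claim.

For the second claim, $\partial_{v_l}\Theta$ is the push-forward of $X_l$ by $\varphi_1^{v_1}\circ\cdots\circ\varphi_{l-1}^{v_{l-1}}$, evaluated at $\Theta$. The Taylor series of this push-forward is (C.2) with vector fields in place of the $e_i$. Terms of order $q\le M-\lambda_l$ lie in $V_M$, so truncation at degree $2^M$ does not affect them. Therefore
$$
\partial_{v_l}\Theta=\sum_iB_{il}X_i(\Theta)+O\big(|v|^{\max(M+1-\lambda_l,0)}\big).
$$
Multiply by $(B^{-1})_{la}$, sum over $l$, and use (C.3). ∎

From now on we rescale by $v=\varepsilon u$ and write $\mathsf Z_a=\varepsilon Z_a$ for $a\le h$. Lemma 3 gives
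$$
|\mathsf Z_au^s|\le C\varepsilon^{k+1}|u^f|^{k+1}. \tag{C.4}
$$

**Lemma 4.** *For $Y\in V_j$, there is a path in $\mathbb G$ from the identity that follows the fields $\pm\mathsf Z_a$ for total time $O(\varepsilon^{-j})$. It stays within $O(\varepsilon)$ of the identity and ends at $\exp(\varepsilon Y+O(\varepsilon^2))$. The constants depend on $Y$.*

**Proof.** The claim holds for multiples of generators, and concatenation handles sums. By induction, it remains to treat $Y=[Y',Y'']$ with $Y',Y''\in V_{j-1}$. Follow the paths for $Y'$ and $Y''$, and then their exact inverses in the same order. By the Baker–Campbell–Hausdorff formula, this commutator ends at $\exp(\varepsilon^2Y+O(\varepsilon^3))$. Repeat it $\lfloor1/\varepsilon\rfloor$ times. All intermediate points stay within $O(\varepsilon)$ of the identity. ∎

### C.2 Reduction to a reversible diffusion

**The initial law.** By approximation in total variation, we may assume that $\zeta$ has a smooth, compactly supported density. Draw $u_0\in\mathfrak g$ independently, with a smooth density supported in the unit ball. Put
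$$
\beta=\zeta-X_{u_0}(\theta_0)\in\mathcal T,\qquad b_0=\iota(\varepsilon\beta).
$$
Then $\Theta(\varepsilon u_0,b_0)=\iota(\varepsilon\zeta_\varepsilon)$, and the map $\zeta\mapsto\zeta_\varepsilon$ tends to the identity in $C^1$ on compact sets. Starting the search at this point therefore changes its law by $o(1)$ in total variation.

Condition on $\beta$. The conditional density of $u_0$ is smooth, compactly supported, and independent of $\varepsilon$. It suffices to find the limits for fixed $\beta$ and then integrate by dominated convergence. Constants below may depend on $\beta$.

**The potential.** Let $\rho\ge2$ be any fixed number in case (a), and let $\rho=\tau$ be large in case (b). Constants below do not depend on $\rho$, although how small $\varepsilon$ must be may depend on it. Define
$$
\mathcal K=\{|u^f|\le\varepsilon^{-1/8},\ |u^s|\le4\rho\},\qquad f(u)=J_V\beta+Hu,
$$
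$$
U(u)=\mathcal R(f(u)),\qquad U_\varepsilon(u)=L(\Theta(\varepsilon u,b_0)).
$$
On $2\mathcal K$, Taylor's formula gives
$$
\frac{\Theta(\varepsilon u,b_0)-\theta_0}\varepsilon=\beta+X_u(\theta_0)+O\big(\varepsilon(1+|u|^2)\big), \tag{C.5}
$$
and the validation outputs equal $f(u)$ up to the same error. Since $|\nabla\mathcal R(f)|\le C(1+|f|)$, we get $\sup_{2\mathcal K}|U_\varepsilon-U|\to0$.

**The lift.** Solve
$$
du=\sum_a\mathsf Z_a\circ d\gamma_a,\qquad db=-\varepsilon\sum_a(\partial_b\Theta)^{-1}R_a\circ d\gamma_a,
$$
where $d\gamma$ is given by (2.1) at $\theta=\Theta(\varepsilon u,b)$. By the chain rule, this $\theta$ solves (2.1) exactly.

While $u\in\mathcal K$, we have $|v|\le\varepsilon^{1/2}$. Near $\theta_0$, the function $\varepsilon\nabla L$ has size and Lipschitz constant $O(1/\varepsilon)$. Lemma 3 then shows that the Itô coefficients of $b$ are $O(\varepsilon^{M/2})=O(\varepsilon^{3j+6})$. Up to time $t$ or exit from $\mathcal K$, it follows that
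$$
\sup|b-b_0|\le\varepsilon^{j+3}\quad\text{with probability }1-o(1). \tag{C.6}
$$
As long as this bound holds, the drift of $\gamma_a$ is $-\mathsf Z_aU_\varepsilon(u)+O(\varepsilon^{j+2})$. By Girsanov's theorem, removing the error term costs relative entropy $O(t\varepsilon^{2j+4})=o(1)$. Thus, until it exits $\mathcal K$, the process $u$ is within $o(1)$ in total variation of the diffusion with generator $\sum_a\big(T\mathsf Z_a^2-(\mathsf Z_aU_\varepsilon)\mathsf Z_a\big)$.

Choose a smooth cutoff $0\le\chi\le1$ that equals one near $\mathcal K$ and is supported in the interior of $2\mathcal K$. Extend this generator to
$$
\mathcal A\phi=Te^{U_\varepsilon/T}\sum_a\mathsf Z_a\big(\chi^2e^{-U_\varepsilon/T}\mathsf Z_a\phi\big).
$$
Nilpotent groups are unimodular, so each $\mathsf Z_a$ is divergence-free for Haar measure $\mathfrak m$. Normalize $\mathfrak m$ so that $d\mathfrak m=(1+o(1))\,du$ on $2\mathcal K$. Then $\mathcal A$ is reversible for the finite measure $\mu=e^{-U_\varepsilon/T}\mathfrak m$ on $2\mathcal K$.

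We now study this auxiliary diffusion. Its initial law is at most $C\mu$, and hence so is its law at every time. By (C.1) and the bound $\mathcal R(f)\ge c|f|-C$,
$$
\int(1+|u^f|)^q\,e^{U/(2T)}\,d\mu\le C_q\rho^D\qquad(q\ge0). \tag{C.7}
$$

### C.3 Deep coordinates move slowly

For smooth $\phi$, let $\mathsf M_r=\phi(u_r)-\phi(u_0)-\int_0^r\mathcal A\phi$. Let $\widehat{\mathsf M}$ be the same expression for the path reversed on $[0,t]$. Then
$$
2(\phi(u_r)-\phi(u_0))=\mathsf M_r+\widehat{\mathsf M}_{t-r}-\widehat{\mathsf M}_t.
$$
Under the stationary law, $\mathsf M$ and $\widehat{\mathsf M}$ are martingales in their own filtrations. Their quadratic variations grow at rate at most $2T|\mathsf Z\phi|^2$, where $\mathsf Z\phi=(\mathsf Z_a\phi)_{a\le h}$. The Burkholder–Davis–Gundy inequality, Jensen's inequality and domination by $C\mu$ give
$$
\mathbb E\sup_{r\le t}|\phi(u_r)-\phi(u_0)|^{2q}\le C_q\,t^q\int|\mathsf Z\phi|^{2q}\,d\mu\qquad(q\ge1). \tag{C.8}
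$$
Apply this to the slow coordinates. By (C.4) and (C.7),
$$
\mathbb E\sup_{r\le t}|u_r^s-u_0^s|^{2q}\le C_q\tau^q\rho^D. \tag{C.9}
$$
In case (a), the right side tends to zero. In case (b), take $q=D+1$ to obtain
$$
\mathbb P\big(\sup_{r\le t}|u^s_r|>2\rho\big)\le C/\tau. \tag{C.10}
$$

Next apply (C.8) to a function of $u^f$ with bounded gradient that vanishes for $|u^f|\le\varepsilon^{-1/8}/2$ and equals one for $|u^f|\ge\varepsilon^{-1/8}$. By (C.7), the integral is smaller than every power of $\varepsilon$.

The probability of leaving $\mathcal K$ is therefore $o(1)$ in case (a), and at most $C/\tau+o(1)$ in case (b). Up to these errors in total variation, the lifted search and the auxiliary diffusion have the same law on $[0,t]$.

### C.4 Shallow coordinates equilibrate

Let $p_r$ be the density of $u_r$ relative to $\mu$. It is smooth, because the coefficients and initial density are smooth. Its entropy satisfies
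$$
\frac{d}{dr}\int p_r\log p_r\,d\mu=-T\int\chi^2\frac{|\mathsf Zp_r|^2}{p_r}\,d\mu.
$$
Zeros of $p_r$ are handled by adding a positive constant and letting it decrease to zero. The initial entropy is at most $C$. The final entropy is at least $-\log\mu(2\mathcal K)\ge-C\log\rho$.

Let $\bar u$ be the state at a uniform time, with density $\bar p=t^{-1}\int_0^tp_r\,dr$. Convexity of Fisher information yields
$$
\int_{\mathcal K}\frac{|\mathsf Z\bar p|^2}{\bar p}\,d\mu\le\frac{C\log\rho}{t}.
$$
For smooth $\Phi$ supported in $\mathcal K$, integration by parts and Cauchy–Schwarz now give
$$
\Big|\int\bar p\,\mathsf Z_a\Phi\,d\mathfrak m\Big|\le\Big(\frac{C\log\rho}{t}\Big)^{1/2}\Big(\mathbb E\,\Phi(\bar u)^2e^{2U_\varepsilon(\bar u)/T}\Big)^{1/2}. \tag{C.11}
$$

Fix $Y\in V_j$ and a smooth function $\Phi$, independent of $\varepsilon$, with compact support in $\{|u^s|\le3\rho\}$. Let $\mathsf y_r$ be the path from Lemma 4, and define $\Phi_r(\mathsf g)=\Phi(\mathsf g\mathsf y_r^{-1})$ on $\mathbb G$. When the path follows $\pm\mathsf Z_a$, we have $\partial_r\Phi_r=\mp\mathsf Z_a\Phi_r$.

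In coordinates, $\Phi_r(u)=\Phi(u-z_r+O(\varepsilon))$, where $|z_r|\le C_Y$ and the final value of $z_r$ is $Y+O(\varepsilon)$. If $\rho>C_Y+1$, all these functions are supported in $\mathcal K$ for small $\varepsilon$. Apply (C.11) to $\Phi_r$ and integrate along the path.

The laws of $\bar u$ are tight by (C.7). For any limit point $\nu$ as $\varepsilon\to0$, we obtain
$$
\begin{aligned}
&\Big|\int\big[\Phi(u-Y)-\Phi(u)\big]e^{U/T}d\nu\Big|\\
&\qquad\le C'_Y\limsup_{\varepsilon\to0}\Big(\frac{\log\rho}{t\varepsilon^{2j}}\Big)^{1/2}\sup_{|z|\le C_Y}\Big(\int\Phi(u-z)^2e^{2U/T}d\nu\Big)^{1/2}.
\end{aligned}\tag{C.12}
$$

### C.5 Identifying the limit

**Case (a).** The right side of (C.12) is zero. The limit points are those of the lifted search, so they do not depend on $\rho$, and we may take $\rho$ arbitrarily large. Hence $e^{U/T}\nu$ is invariant under all translations in $V_j$. It is therefore the product of Lebesgue measure in $u^f$ with a measure in $u^s$.

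By (C.9), the marginal law of $u^s$ under $\nu$ is that of $u_0^s$. These two facts determine $\nu$. It is the law of $u_0+Y$, where, given $u_0$, the vector $Y\in V_j$ has density proportional to $e^{-U(u_0+Y)/T}$. Since $f(u_0+Y)=J_V\zeta+HY$, equations (C.5) and (C.6) prove (a).

**Case (b).** Let $0\le\phi\le1$ be smooth and compactly supported on $\mathbb R^{n_V}$. Let $\vartheta(u^s)\in[0,1]$ be a smooth cutoff that equals one for $|u^s|\le5\rho/2$ and vanishes for $|u^s|\ge3\rho$. Take
$$
\Phi(u)=\phi(f(u))\,\vartheta(u^s)\,e^{-U(u)/T},
$$
which has compact support by (C.1).

The function $U$ is convex and nonnegative with bounded Hessian. For $|z|\le C_Y$, this implies $U(u)-U(u-z)\le|\nabla U(u)||z|\le C\sqrt{U(u)}$. Domination and (C.7) give $\int e^{U/(2T)}d\nu\le C\tau^D$. For fixed $C'$ and any $\delta\in(0,1)$, we have $C'\sqrt U\le\delta U/(2T)+C_\delta$. Jensen's inequality then gives
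$$
\int e^{C'\sqrt U}d\nu\le\tau^{o(1)}\qquad(\tau\to\infty).
$$
Thus the right side of (C.12) is at most $\tau^{-1/2+o(1)}$. By (C.10) and Cauchy–Schwarz, removing $\vartheta$ from the left side costs at most the same amount.

Let $\pi^\tau$ be the law of $f(u)$ under $\nu$. Since $HV_j=\mathbb R^{n_V}$, for every fixed $y\in\mathbb R^{n_V}$ we have
$$
\Big|\int\phi(f-y)\,e^{(\mathcal R(f)-\mathcal R(f-y))/T}d\pi^\tau-\int\phi\,d\pi^\tau\Big|\le\tau^{-1/2+o(1)}, \tag{C.13}
$$
uniformly in $\phi$ and in the limit point $\nu$.

Letting $\phi\uparrow1$ shows that $\int e^{(\mathcal R(f)-\mathcal R(f-y))/T}d\pi^\tau\le2$ for large $\tau$. Take $y$ to be $\pm A$ times the $i$th coordinate vector. Then $\mathcal R(f)-\mathcal R(f-y)\ge cA$ whenever $\pm f_i\ge A+C$. So
$$
\limsup_{\tau\to\infty}\pi^\tau(|f_i|\ge A+C)\le4e^{-cA/T},
$$
and the laws $\pi^\tau$ are tight as $\tau\to\infty$. By (C.13), every limit $\pi$ makes $e^{\mathcal R/T}\pi$ translation invariant. Hence $\pi=\pi_T$. Together with (C.5), (C.6) and the exit bound, this proves (b). ∎

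## D Proof of Theorem 2

After multiplication by a power of $\det(JJ^\top)$, the entries of $H|_{V_i}$ are analytic in the weights and inputs. It therefore suffices to find, for each $i\le j$, one configuration with the stated ranks. Put $S=2^j$, and let $\mathfrak f_{\le S}\supset V_j$ denote the elements of degree at most $S$.

**Step 1: Independent brackets for one neuron.** For $C\in\mathbb R^{n\times h}$, define vector fields on $\mathbb R^d$ by
$$
A^C_a(\omega)=\sum_iC_{ia}\,\sigma'(\omega\cdot x_i)\,x_i .
$$
In cell $a$, select inputs $x_{t,a}$ for $t=1,\dots,S$, and call $t$ their *tier*. Set their coefficients in column $a$ to one, and set all other entries of $C$ to zero. Choose these $hS\le d$ inputs to have squared norm $2h+1$, inner product one between consecutive tiers, and inner product zero otherwise.

This Gram matrix is positive definite, so the functions $z_{t,a}=\omega\cdot x_{t,a}$ are independent coordinates. Let $\ell$ be a linear function with $\ell(x_{t,a})=\mathbf 1\{t=1\}$. Induction on $q\le S$ gives
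$$
A^C_{a_q}\cdots A^C_{a_1}\ell=\sigma'(z_{q,a_q})\prod_{t<q}\sigma''(z_{t,a_t})+\big(\text{a function of tiers below }q\big).
$$
Indeed, the previous expression involves only tiers below $q$, and the tier-$q$ term of $A^C_{a_q}$ acts on it as $\sigma'(z_{q,a_q})\sum_a\partial/\partial z_{q-1,a}$.

Let $e\in\mathfrak f_{\le S}$ be nonzero with top degree $q$. Then $\sum_a\partial(A_e^C\ell)/\partial z_{q,a}$ is a nontrivial linear combination of the products $\prod_{t\le q}\sigma''(z_{t,a_t})$. These products are linearly independent, because $\sigma''$ is not constant. Hence $A_e^C\ne0$.

There are consequently finitely many points $\omega_1,\dots,\omega_N$ such that
$$
e\mapsto\big(A_e^C(\omega_1),\dots,A^C_e(\omega_N)\big)\quad\text{is injective on }\mathfrak f_{\le S}. \tag{D.1}
$$
This condition is open in $C$ and the inputs. After a perturbation, we may assume that the inputs are nonzero and pairwise nonparallel, and that $C=\Lambda^{-1}E$ for an invertible diagonal matrix $\Lambda$.

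**Step 2: A two-layer network with frozen output weights.** For $g(x)=\sum_lc_l\sigma(\omega_l\cdot x)$, we have
$$
JJ^\top=\sum_lc_l^2K(\omega_l),\qquad K(\omega)_{ii'}=\sigma'(\omega\cdot x_i)\,\sigma'(\omega\cdot x_{i'})\,x_i\cdot x_{i'} .
$$
The field $X_a$ moves neuron $l$ with velocity $c_lA_a^C(\omega_l)$, where $C=(JJ^\top)^{-1}E$.

The span $\mathcal S$ of the matrices $K(\omega)$ contains every diagonal matrix. To see this, choose $\omega'$ orthogonal to $x_i$ and to no other input. Let $R\to\infty$ in $K(R\omega'+bx_i/|x_i|^2)$. The limit lies in $\mathcal S$ and is quadratic in $\sigma'(b)$. Its leading coefficient is $|x_i|^2$ times the $i$th diagonal matrix unit. Since $\sigma'$ is not constant, this coefficient lies in $\mathcal S$.

Condition (D.1) for $C=G^{-1}E$ is witnessed by a rational function of $G\in\mathcal S$ that is nonzero at $\Lambda$. The convex cone generated by the $K(\omega)$ has nonempty interior in $\mathcal S$. Hence (D.1) holds for $C=G_0^{-1}E$ with some invertible $G_0=\sum_l\tilde c_l^2K(\tilde\omega_l)$.

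Build a network with $Q$ copies of each $\tilde\omega_l$, each with output weight $\tilde c_l/\sqrt Q$. Add $\omega_1,\dots,\omega_N$ with output weight $\delta=Q^{-1/4}$. The fields $X_a$ are tangent to the subspace on which the copies agree. On this subspace, as $Q\to\infty$, the fields $X_a/\delta$ converge locally with all derivatives. The limiting fields keep the $\tilde\omega_l$ fixed and move the other neurons by $A_a^C$.

Rescaling the generators is an automorphism of $\mathfrak f$ that preserves degrees. Thus (D.1) implies that $e\mapsto X_e(\theta_0)$ is injective on $\mathfrak f_{\le S}$ for large $Q$. Larger widths are obtained by adding neurons with zero output weight. By a further perturbation, we may assume that all output weights are nonzero and that the neurons are nonzero and pairwise nonparallel.

**Step 3: From weights to features.** A change of the hidden weights has first-order effect $\sum_{l\le m}\sigma'(\omega_l\cdot x)P_l(x)$, with linear forms $P_l$. We claim that this function vanishes only if all $P_l$ vanish.

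Suppose that it vanishes. For $l\ne1$, choose $\eta_l$ with $\eta_l\cdot\omega_l=0$ and $\eta_l\cdot\omega_1=1$. The operator $\prod_{l\ne1}\partial_{\eta_l}^2$ removes every term except the first. With $q=2m-2$ and $z=\omega_1\cdot x$, it leaves
$$
\sigma^{(q+1)}(z)P_1(x)+\text{const}\cdot\sigma^{(q)}(z)=0.
$$
By Assumption 1, $\sigma$ is not a polynomial. So $P_1$ depends only on $z$, say $P_1=cz$. The identity becomes $c\,(z\sigma'(z))^{(q)}=0$, which forces $c=0$. The same argument applies to every neuron.

The features of $V_i$ therefore form a space of functions of dimension $N_i$. We can choose $n_V$ inputs on which this space has rank $\min(N_i,n_V)$.

**Step 4: Any depth, with all layers trained.** Set the first-layer biases to zero. If there are further hidden layers, use a single path through them, with biases chosen so that $\sigma'\ne0$ along the path. The network then computes
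$$
\Psi\Big(\delta\sum_lc_l\sigma(\omega_l\cdot x)\Big),\qquad\Psi'(0)\ne0 .
$$
Subtract $\Psi(0)$, divide by $\delta\Psi'(0)$, and let $\delta\to0$. This converges locally with all derivatives to the model of Step 2. Shifting and rescaling the output do not change the rank of $H|_{V_i}$, since $V_i$ is spanned by homogeneous elements. So the required ranks hold for small $\delta$ when only the first-layer weights are trained.

Finally, multiply all inputs by $R$ and divide the first-layer weights by $R$. Let $J_1$ and $J_2$ be the Jacobians before this rescaling, with respect to the first-layer weights and all other parameters. In the original coordinates, the fields of the fully trained network are the columns of
$$
\begin{pmatrix}R^2J_1^\top\\ J_2^\top\end{pmatrix}\big(R^2J_1J_1^\top+J_2J_2^\top\big)^{-1}E .
$$
As $R\to\infty$, they converge locally with all derivatives to $\begin{pmatrix}J_1^+E\\0\end{pmatrix}$. The required ranks therefore hold for large $R$. ∎
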